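# A Short Proof That a Preconditioning Basis Leads to an Optimal Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear program (LP) with a strictly feasible primal-dual point, Schork and Gondzio showed that maximum volume and maximum weight bases have correct degeneracy near the end of the central path, and that two phases of degenerate pivots turn such a basis into an optimal one. This note derives both results from two linear identities and one inequality. The proof takes no limits, does not use strict complementarity, and includes termination of an explicit pivoting rule. In exact arithmetic, the argument also covers iterates that stay in a wide neighbourhood of the central path, feasible or infeasible, while their complementarity tends to zero.

## 1 Introduction

Each iteration of an LP interior point method solves a system

$$AD^2A^T\Delta y=r, \tag{1}$$

in which $A$ is $m\times n$ of rank $m$ and $D$ is diagonal and positive definite. A basis preconditioner for (1) is built from $m$ independent columns of $AD$. They can be chosen greedily by their scaling factors, giving a *maximum weight basis* [8], or by locally maximizing a determinant, giving a *maximum volume basis* [5].

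Schork and Gondzio [10] examine what these bases reveal about the LP itself. Their main result consists of their Lemma 5.3 and the correctness of their Algorithm 3. It says that both kinds of basis have *correct degeneracy* at central points with a small barrier parameter, and that a crossover made of degenerate pivots then reaches an optimal basis. The crossover needs no interior solution, unlike those of Megiddo [7] and Andersen and Ye [1]. The preconditioner is developed further in [9, 11]. The proof in [10] is the only one known to us, although the thesis [9] was not available in full for comparison.

That proof begins with three identities for the row, column and total sums of the scaled tableau on the central path. Two limiting arguments follow, both based on the strict complementarity of the limit points of the path. A lemma from [8] handles the maximum weight case, and the update formula for a basis inverse is used to analyse the pivots. Termination is referred to phase I of the simplex method.

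This note evaluates the tableau equations at an optimal solution $(x^*,z^*)$ instead of at a central point. For a tableau entry $T_{ij}$, the product $z_i^*T_{ij}x_j^*$ is at most a constant times the barrier parameter in magnitude. It has only finitely many possible values, so it is eventually zero, and correct degeneracy follows by substitution. The same equations show that the crossover has a pivot available and does not cycle. The sum identities, the limiting arguments and the update formula are not needed. Since centrality enters only weakly, the proof extends to wide neighbourhoods of the path, a case left open in [10, Section 6].

The ingredients are classical. Bounding a solution by a multiple of an iterate is a standard use of orthogonality [6, 12]. Tableaux with a zero block determined by the optimal partition occur in basis identification [3]. The pivoting rule and the argument against cycling are Bland's [4], in the form for feasibility problems presented by Avis and Kaluzny [2]. The contribution here is their combination through inequality (7). Everything used in the proofs is proved below.

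Inequalities between vectors hold componentwise, and $x\circ z$ is the componentwise product. An index set used as a subscript selects components of a vector, columns of $A$, or a principal submatrix of $D$.

## 2 Background

Consider the pair of problems

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{2a}$$

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+z=c,\ z\ge0. \tag{2b}$$

Since $z$ determines $y$, the latter is usually omitted. A pair $(x,z)$ is called *consistent* if it satisfies the equations in (2), regardless of signs. A *solution* is a consistent pair $(x^*,z^*)\ge0$ with $x^*\circ z^*=0$. It is *strictly complementary* if $x^*+z^*>0$. A *central point* with parameter $\mu>0$ is a consistent pair $(x,z)>0$ with $x_lz_l=\mu$ for all $l$. The scaling factors at any pair $(x,z)>0$ are $d_l=\sqrt{x_l/z_l}$, and $D=\operatorname{diag}(d)$.

As in [10], a consistent pair with $(x,z)>0$ is assumed to exist. Then there is a unique central point for each $\mu>0$, and there is a strictly complementary solution [12]. These facts only supply the objects that the theorems are about.

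A *basis* is a set $\mathcal B$ of $m$ indices for which $A_{\mathcal B}$ is nonsingular, and $\mathcal N$ is its complement. Its *tableau* $T=A_{\mathcal B}^{-1}A_{\mathcal N}$ has rows indexed by $i\in\mathcal B$ and columns indexed by $j\in\mathcal N$. Exchanging $i$ with $j$ gives a basis exactly when $T_{ij}\ne0$. The *vertex* of $\mathcal B$ is the consistent pair $(\hat x,\hat z)$ with $\hat x_{\mathcal N}=0$ and $\hat z_{\mathcal B}=0$. The basis is *primal feasible* if $\hat x\ge0$, *dual feasible* if $\hat z\ge0$, and *optimal* if both hold.

Two identities will be used. First, every consistent pair satisfies $x_{\mathcal B}+Tx_{\mathcal N}=A_{\mathcal B}^{-1}b$ and $z_{\mathcal N}-T^Tz_{\mathcal B}=c_{\mathcal N}-T^Tc_{\mathcal B}$. Comparing it with the vertex gives the *tableau equations*

$$\hat x_i=x_i+\sum_{j\in\mathcal N}T_{ij}x_j\quad(i\in\mathcal B),\qquad \hat z_j=z_j-\sum_{i\in\mathcal B}T_{ij}z_i\quad(j\in\mathcal N). \tag{3}$$

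Second, let $(x,z)$ be consistent and $(x^*,z^*)$ be a solution. Then $x-x^*$ lies in the null space of $A$ and $z-z^*$ lies in the range of $A^T$. These vectors are orthogonal, which means that

$$x^Tz^*+z^Tx^*=x^Tz. \tag{4}$$

## 3 Maximum Volume and Maximum Weight Bases

Fix $\rho\ge1$, and let $d>0$ be arbitrary in this section.

**Definition 3.1.** *A basis has* $\rho$-maximum volume *if no single exchange increases its volume $|\det(A_{\mathcal B}D_{\mathcal B})|$ by a factor greater than $\rho$. It has* maximum weight *if it is obtained by scanning the columns of $A$ in an order of nonincreasing $d_l$ and keeping each column that is independent of those already kept.*

Both parts of the next lemma are known [5, 8, 10].

**Lemma 3.2.**

*(i) A basis has $\rho$-maximum volume if and only if $|T_{ij}|d_j\le\rho d_i$ for all $i\in\mathcal B$, $j\in\mathcal N$.*

*(ii) For a maximum weight basis, $T_{ij}\ne0$ implies $d_j\le d_i$.*

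*Proof.* By Cramer's rule, exchanging $i$ with $j$ multiplies the volume by $|T_{ij}|d_j/d_i$. This gives (i). In (ii), the nonbasic column $A_j$ is a combination of basic columns scanned before it, and its coefficients in the basis are the $T_{ij}$. □

Let $K$ be the maximum of $\rho$ and the magnitudes of all tableau entries of all bases of $A$. It does not depend on $d$, and both kinds of basis satisfy

$$|T_{ij}|\,d_j/d_i\le K\qquad(i\in\mathcal B,\ j\in\mathcal N). \tag{5}$$

The lemma also gives the condition number bound of [10]. Preconditioning (1) symmetrically with $A_{\mathcal B}D_{\mathcal B}$ produces the matrix $I+SS^T$, where $S_{ij}=T_{ij}d_j/d_i$. For a $\rho$-maximum volume basis, its eigenvalues lie between $1$ and $1+\sum_{i,j}S_{ij}^2\le1+\rho^2m(n-m)$. Such a basis always exists, since a basis of largest volume is one.

## 4 Recovering an Optimal Basis

An example with four rows in [10] shows that neither kind of basis need become optimal. Two rows are enough. Take

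$$A=\begin{bmatrix}1&0&1&-1&-1\\0&1&1&-1&-1\end{bmatrix},\qquad b=0,\qquad c=(10,10,15,12,12)^T.$$

Because $\frac1{10}+\frac1{15}=\frac2{12}$, the central points are $z=c$, $x_l=\mu/c_l$, and so $d_l=\sqrt\mu/c_l$. Every basis contains index 1 or 2, and every basis matrix has determinant $\pm1$. Hence, for every $\mu$, the set $\{1,2\}$ is the only 1-maximum volume basis and the only maximum weight basis. It has $\hat z_3=-5$. Thus it is not optimal, and no optimal basis has either property.

What does hold for small $\mu$ is the following weaker condition.

**Definition 4.1.** *A basis is* complementary *to the solution $(x^*,z^*)$ if*

$$\hat x\circ z^*=0, \tag{6a}$$

$$\hat z\circ x^*=0. \tag{6b}$$

*It has* correct degeneracy *if it is complementary to a strictly complementary solution.*

For a strictly complementary solution, $z_l^*>0$ is equivalent to $x_l^*=0$. Therefore (6a) and (6b) are exactly conditions (i) and (ii) of [10, Definition 5.2], and the next theorem contains all five cases of [10, Lemma 5.3].

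**Theorem 4.2.** *Let $(x^*,z^*)$ be a solution and $\rho\ge1$. There is $\bar\mu>0$ such that a basis is complementary to $(x^*,z^*)$ in each of the following cases:*

*(i) it is optimal;*

*(ii) it is primal feasible and satisfies (6b);*

*(iii) it is dual feasible and satisfies (6a);*

*(iv) it has $\rho$-maximum volume or maximum weight at a central point with $\mu<\bar\mu$.*

*Proof.* At the vertex, (4) reads $\hat x^Tz^*+\hat z^Tx^*=0$. In cases (i)–(iii), all $2n$ terms of this sum are nonnegative, so all are zero.

For (iv), let $\sigma$ be the smallest positive value of $z_i^*|T_{ij}|x_j^*$ over all bases and all $i,j$, with $\sigma=1$ if there is none. Put $\bar\mu=\sigma/(n^2K)$. At a central point, (4) shows that each of the nonnegative terms $z_lx_l^*$ and $x_lz_l^*$ is at most $n\mu=nx_lz_l$. That is, $(x^*,z^*)\le n(x,z)$. With (5) it follows that

$$z_i^*|T_{ij}|x_j^*\ \le\ n^2z_i|T_{ij}|x_j\ =\ n^2\sqrt{x_iz_i}\;\frac{|T_{ij}|d_j}{d_i}\,\sqrt{x_jz_j}\ \le\ n^2K\mu\ <\ \sigma. \tag{7}$$

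Hence $z_i^*T_{ij}x_j^*=0$ for all $i\in\mathcal B$, $j\in\mathcal N$. Now write (3) for $(x^*,z^*)$, and multiply the first equation by $z_i^*$ and the second by $x_j^*$. Every term on the right vanishes, which proves (6a) and (6b). □

Algorithm 1 is the crossover of [10], supplemented by a pivoting rule. Neither refers to $(x^*,z^*)$ or to an interior point.

> **Algorithm 1** crossover
>
> **Require:** a basis $\mathcal B$ that is complementary to some solution
>
> (a) While $\hat x\not\ge0$, exchange some $i\in\mathcal B$ with some $j\in\mathcal N$ such that $\hat z_j=0$ and $T_{ij}\neq0$.
> *Least-index rule:* take the least $i$ with $\hat x_i<0$, then the least $j$ with $\hat z_j=0$ and $T_{ij}<0$.
>
> (b) While $\hat z\not\ge0$, exchange some $j\in\mathcal N$ with some $i\in\mathcal B$ such that $\hat x_i=0$ and $T_{ij}\neq0$.
> *Least-index rule:* take the least $j$ with $\hat z_j<0$, then the least $i$ with $\hat x_i=0$ and $T_{ij}>0$.

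**Theorem 4.3.** *Let the initial basis be complementary to a solution $(x^*,z^*)$, as is the case when it has correct degeneracy. With the least-index rule, Algorithm 1 is well defined and terminates. With any rule, the basis at termination is optimal. The same holds when (b) is run before (a).*

*Proof.* Consider part (a), assuming only (6b).

*Invariance.* The old $\hat z$ vanishes on the new basis, so by (3) it is also the new $\hat z$. Thus $\hat z$ is constant and (6b) persists. When part (a) ends, (6a) holds by Theorem 4.2(ii).

*The rule finds a pivot.* If $\hat x_i<0$, then (3) for $(x^*,z^*)$ gives an index $j$ with $T_{ij}<0<x_j^*$. By (6b), $\hat z_j=0$.

*The rule does not cycle.* Suppose that a basis recurs. Each index exchanged along the cycle both enters and leaves. Let $k$ be the largest of them. Let $x'$ be the primal vertex just before a step in which $k$ leaves. Take $\mathcal B$, $T$ and $\hat x$ from just before a step in which $k$ enters, and let $i$ leave in that step. By (3),

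$$0>\hat x_i=x_i'+\sum_{j\in\mathcal N}T_{ij}x_j'. \tag{8}$$

Since $i<k$, the rule gives $x_i'\ge0$. An index $j\in\mathcal N$ with $x_j'\ne0$ is basic at one point of the cycle and nonbasic at another, so $j\le k$ and $\hat z_j=0$. By the rule, $T_{ij}$ and $x_j'$ are both nonnegative if $j<k$ and both negative if $j=k$. The right-hand side of (8) is therefore nonnegative, a contradiction. As there are finitely many bases, part (a) terminates.

The substitution $(x,z,\mathcal B,\mathcal N,T)\mapsto(z,x,\mathcal N,\mathcal B,-T^T)$ swaps the two equations in (3), the conditions (6a) and (6b), cases (ii) and (iii) of Theorem 4.2, and the two parts of the algorithm with their rules. So part (b), started under (6a), keeps $\hat x$ constant, terminates under the least-index rule, and ends with (6b). In either order, the first part supplies the hypothesis of the second, and the second preserves the feasibility obtained by the first. □

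Theorems 4.2 and 4.3 establish the main result of [10]. Two further observations of that paper follow from the existence of a pivot. A basis with correct degeneracy is primal feasible if $\hat z_{\mathcal N}$ has no zero entry, and dual feasible if $\hat x_{\mathcal B}$ has no zero entry.

In the example, part (b) exchanges 1 with 3 and stops with $\hat x=0$ and $\hat z=(5,0,0,27,27)^T$.

## 5 Iterates off the Central Path

This section is not needed for the result of [10]. It records what else inequality (7) gives.

Fix $\gamma\in(0,1]$, $\beta\ge0$ and a starting point $(x^0,y^0,z^0)$ with $(x^0,z^0)>0$. A point $(x,y,z)$ with $(x,z)>0$ and $\mu=x^Tz/n$ lies in the *wide neighbourhood* if

- $x_lz_l\ge\gamma\mu$ for all $l$, and
- its residual $(b-Ax,\ c-A^Ty-z)$ is $\theta$ times the starting residual, for some $0\le\theta\le\beta\mu$.

For $\beta=0$ this is the usual wide neighbourhood of feasible points. For $\beta>0$ it contains the iterates of the standard infeasible path-following method [12, Chapter 6].

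**Corollary 5.1.** *Let $(x^*,z^*)$ be a solution and $\rho\ge1$. Suppose that a sequence of iterates with $(x,z)>0$ either*

*(i) lies in a fixed wide neighbourhood and has $\mu\to0$, or*

*(ii) has $(x,z)\to(x^*,z^*)$.*

*Then, from some iterate on, every $\rho$-maximum volume basis and every maximum weight basis is complementary to $(x^*,z^*)$, so Algorithm 1 with the least-index rule turns it into an optimal basis. These bases eventually have correct degeneracy in case (i), and also in case (ii) if the limit is strictly complementary.*

*Proof.* In both cases $x\circ z\to0$. It suffices to find a constant $M$ such that eventually $(x^*,z^*)\le M(x,z)$. Then (7) holds with $M$ in place of $n$ and $\max_l x_lz_l$ in place of $\mu$, and the proof of Theorem 4.2(iv) ends as before. In case (ii), take $M=2$.

In case (i), use the standard comparison point [12, Chapter 6]

$$(\bar x,\bar y,\bar z)=\theta(x^0,y^0,z^0)+(1-\theta)(x^*,y^*,z^*).$$

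It has the same residual as the iterate, so $(x-\bar x)^T(z-\bar z)=0$. Put $\Gamma=(x^0+x^*)^T(z^0+z^*)$. Once $\theta\le\frac12$,

$$\tfrac12\,(x^Tz^*+z^Tx^*)\le x^T\bar z+z^T\bar x=n\mu+\bar x^T\bar z\le n\mu+\theta\Gamma\le(n+\beta\Gamma)\mu.$$

Since $\mu\le x_lz_l/\gamma$, the constant $M=2(n+\beta\Gamma)/\gamma$ works. The solution was arbitrary in this case, so it may be chosen strictly complementary. □

## 6 Concluding Remarks

Correct degeneracy comes from the vanishing of the products $z_i^*T_{ij}x_j^*$. The selection criterion enters only through (5), so any other criterion that keeps the scaled tableau uniformly bounded leads to the same conclusions.

All statements assume exact arithmetic. The threshold $\bar\mu$ depends on the data and on a solution, and it may be very small. No polynomial bound on the number of pivots is claimed, and for $c=0$ part (a) is an unrestricted phase I problem. Corollary 5.1 removes the theoretical obstacle to using the crossover away from the central path, but it does not settle whether the method is effective in floating point arithmetic.
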